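# Regularized learning near a strict equilibrium: A short proof of the convergence rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Giannou, Vlatakis-Gkaragkounis and Mertikopoulos showed that "follow the generalized leader" (FTGL) converges locally, with high probability, to any strict Nash equilibrium of a finite game, at a rate set by the regularizer and the learning rate. We give a short, self-contained proof of their theorem. After rescaling, the players' scores form a running average of their payoff signals. As in Blackwell's approachability theorem, we follow the squared distance from this average to a convex set. One expansion of a square, summed up to a stopping time, gives stability, convergence and the rate together, without invoking any martingale inequality or limit theorem. The argument uses only second moments, so it also proves the theorem under a weaker assumption on the noise.

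## 1 Introduction

Near a strict Nash equilibrium, each player's equilibrium action earns more than every alternative. Players who reinforce successful actions therefore move closer to the equilibrium, where this advantage persists. Noisy observations can break the cycle at any stage, and under bandit feedback their variance grows with time. This raises a basic question: *How much work does it take to show that the cycle survives forever?*

Giannou, Vlatakis-Gkaragkounis and Mertikopoulos [6, Theorem 1] proved that it survives with high probability throughout their FTGL family of algorithms, and they determined the resulting rate of convergence. Their theorem allows constant learning rates, biased signals and unbounded noise of growing variance.

Their proof splits the accumulated scores into drift, bias and noise. It bounds the noise at each horizon by the inequalities of Doob, Burkholder and Hölder, and takes a union bound over all horizons. A strong induction then keeps play near the equilibrium, and the Karush–Kuhn–Tucker conditions give convergence and the rate.

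**Our contributions.** We prove the theorem by studying *averaged* scores. Consider the convex set of payoff vectors in which every equilibrium action leads by a fixed amount. While the averaged score is close to this set, play is close to equilibrium, so the true payoff vector lies inside the set. Averaging with a point of a convex set cannot increase the distance to it. Hence the mean squared distance can grow only through the variance of the update and through finitely many early bias terms. The total of these contributions is small if the initial lead is large.

This one-step estimate replaces both the analysis of the accumulated noise and the induction. It is supported by two lemmas of a few lines each, and the complete proof is in Section 4.2. Table 1 compares the two arguments.

| Task | Proof in [6] | Proof here |
|---|---|---|
| Controlling the noise | Doob, Burkholder, union bound over horizons | Expanding a square, summing to a stopping time |
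| Using the step-size assumption | Generalized Hölder inequality | $w\le 1+w^{q/2}$ |
| Staying near equilibrium | Strong induction on three accumulated sums | The same stopping time |
| Passing from scores to strategies | Multipliers, then separate neighborhood, convergence and rate arguments | One transfer of probability mass |

**Table 1:** The ingredients of the two proofs.

**Related work.** Simple arguments are known under stronger hypotheses. Cohen, Héliou and Mertikopoulos [4] treat exponential weights with unbiased feedback and square-summable learning rates by Doob's inequality. The stability theorem of [5] allows general regularizers, but needs the accumulated bias and variance to stay bounded. Neither covers a constant learning rate with persistent noise. Hirota [9, Remark A.2] uses an exponential supermartingale for exponential weights with bounded, unbiased noise.

Other work extends the scope of [6]. Mertikopoulos, Hsieh and Cevher [12] consider coherent sets. Boone and Mertikopoulos [2] consider sets closed under better replies, with polynomial learning rates and almost sure bounds on the noise. Lotidis et al. study an accelerated method [10], again through the Doob–Burkholder–Hölder chain, and robust equilibria of continuous games under constant learning rates [11].

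The devices we use are classical. The recursion for the squared distance from an average to a convex set is Blackwell's [1]. The series in Lemma 2 is Kolmogorov's criterion for the strong law of large numbers, and stopping a normalized square is the idea behind the inequalities of Hájek–Rényi [7] and Chow [3]. Bounds of the type in Lemma 1 go back to Mertikopoulos and Sandholm [13] and also appear in [6]. Our contribution is to show that Blackwell's recursion, stopped and suitably normalized, proves the whole theorem. We know of no earlier proof along these lines.

## 2 Preliminaries

**Finite games.** We use the notation of [6]. Each of finitely many players $i\in\mathcal N$ has a finite action set $\mathcal A_i$, a simplex $\mathcal X_i$ of mixed strategies, and a payoff function $u_i$, extended multilinearly to $\mathcal X=\prod_i\mathcal X_i$. The payoffs $v_{i\alpha}(x)=u_i(\alpha;x_{-i})$ define a Lipschitz map $v$ from $\mathcal X$ to $\mathcal Y=\prod_i\mathbb R^{\mathcal A_i}$. We write $\|\cdot\|$ for the Euclidean norm on $\mathcal Y$. To avoid a trivial case, we assume that some player has at least two actions.

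**Nash equilibrium.** Fix a pure profile $x^*=(\alpha_i^*)_{i\in\mathcal N}$, and define the *margin* of $y\in\mathcal Y$ by
$$
g(y)=\min\{y_{i\alpha_i^*}-y_{i\alpha}: i\in\mathcal N,\ \alpha\ne\alpha_i^*\}. \tag{1}
$$
The function $g$ is concave, positively homogeneous and $2$-Lipschitz. The profile $x^*$ is a *strict Nash equilibrium* exactly when
$$
\Delta:=g(v(x^*))>0.
$$

## 3 Regularized learning

Starting from a fixed score vector $Y_1\in\mathcal Y$, the players follow the recursion
$$
X_n=Q(Y_n),\qquad Y_{n+1}=Y_n+\gamma_nV_n. \tag{FTGL}
$$
The learning rates $\gamma_n>0$ are deterministic, and $\tau_n:=\sum_{k=1}^n\gamma_k\to\infty$. We set $\tau_0=0$.

**3.1. The choice map.** The components of $Q$ are
$$
Q_i(y_i)=\operatorname*{arg\,max}_{x_i\in\mathcal X_i}\Big\{\langle y_i,x_i\rangle-\sum_{\alpha\in\mathcal A_i}\theta_i(x_{i\alpha})\Big\}. \tag{2}
$$
Each kernel $\theta_i$ is continuous on $[0,1]$ and twice differentiable on $(0,1]$, with $\inf\theta_i''>0$.

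The *rate function* $\phi_i$ is the inverse of $\theta_i'$ on the interval $(\theta_i'(0^+),\theta_i'(1)]$, extended by $0$ to the left and by $1$ to the right. It is nonnegative and nondecreasing, and
$$
\phi_i(\theta_i'(z))=z\quad\text{for } z\in(0,1]. \tag{3}
$$
In particular, $\phi_i(t)\to0$ as $t\to-\infty$. For $t\le1$, the entropic kernel $z\log z$ gives $\phi_i(t)=e^{t-1}$, and the Euclidean kernel $z^2/2$ gives $\phi_i(t)=[t]_+$.

**3.2. The feedback model.** Let $\mathcal F_n$ be the history at the start of stage $n$. It determines $V_1,\dots,V_{n-1}$, and hence $Y_n$ and $X_n$. The payoff signal is
$$
V_n=v(X_n)+b_n+U_n, \tag{4}
$$
where $b_n$ is $\mathcal F_n$-measurable and $\mathbb E[U_n\mid\mathcal F_n]=0$. As in [6], the bias vanishes uniformly and the noise satisfies a moment bound:
$$
\|b_n\|\le B_n\quad\text{with } B_n\to0, \tag{A1}
$$
$$
\mathbb E[\|U_n\|^q\mid\mathcal F_n]\le\sigma_n^q\quad\text{for some } q>2. \tag{A2}
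$$
The bounds $B_n$ and $\sigma_n$ are deterministic and do not depend on $Y_1$. A different norm would change them only by a constant factor, which affects none of the assumptions.

## 4 Analysis & Results

**4.1. Statement and discussion of the main result.** The last assumption of [6] is that, for some $\beta<1$,
$$
\sum_{n=1}^\infty\delta_n<\infty,\qquad\text{where }\ \delta_n=\frac{\sum_{k=1}^n\gamma_k^{1+q/2}\sigma_k^q}{\tau_n^{1+\beta q/2}}. \tag{A3}
$$

**Theorem 1.** *Assume (A1)–(A3). Let $x^*$ be a strict Nash equilibrium, let $\delta>0$, and let $0<c<\Delta$. For every sufficiently large $L$, and every $Y_1$ in the unbounded open set*
$$
\mathcal W_{\rm init}=\{y\in\mathcal Y:g(y)>\Delta L\},
$$
*the following hold on an event of probability at least $1-\delta$:*

1. *$X_n\to x^*$.*
2. *For every player $i$ and every $n\ge1$, with $d_i=\theta_i'(1)$,*
$$
\|X_{i,n}-x_i^*\|_1\le2\sum_{\alpha\ne\alpha_i^*}\phi_i\big(d_i-c(L+\tau_{n-1})\big). \tag{5}
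$$

*If $\gamma_n\le K(1+\tau_{n-1})$ for some constant $K$ and all $n$, as is the case for any bounded learning rate, then on the same event, with $c'=c/(1+K)$,*
$$
\|X_{i,n}-x_i^*\|_1\le2\sum_{\alpha\ne\alpha_i^*}\phi_i\Big(d_i-c'\sum_{k=1}^n\gamma_k\Big). \tag{6}
$$

*Remark 4.1.* The proof in [6] bounds $X_{n+1}$ in terms of $\tau_n$ on an event of probability at least $1-\delta$, as (5) does. The statement there is printed in the form (6), with the index shifted by one, and is phrased as conditional on convergence. Appendix A shows that we obtain (6) for every learning rate for which it is true in general. It also treats conditioning on the entire event $\{X_n\to x^*\}$.

*Remark 4.2.* The proof uses (A2) and (A3) only through their consequence
$$
\mathbb E[\|U_n\|^2\mid\mathcal F_n]\le\sigma_n^2\qquad\text{and}\qquad\sum_{n=1}^\infty\frac{\gamma_n^2\sigma_n^2}{\tau_n^2}<\infty. \tag{V}
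$$
The theorem therefore holds under (A1) and (V) alone.

We record three consequences, which are proved in Appendix B.

**Corollary 1.** *If every $\theta_i'(0^+)$ is finite, then on the event of Theorem 1, $X_n=x^*$ for all large $n$.*

**Corollary 2.** *Assume (A1), and suppose that $\mathbb E[\|U_n\|^2\mid\mathcal F_n]=O(n^r)$ uniformly for some $r<1$. Then Theorem 1 holds for every nonincreasing learning rate with $\tau_n\to\infty$.*

**Corollary 3.** *The same is true for importance-weighted bandit feedback with exploration rate $\varepsilon_n\propto n^{-r}$, for any $r\in(0,1)$.*

The corresponding range in [6, Corollary 3] is $r\in(0,1/2)$.

**4.2. Proof of the main theorem.**

**Step 1.** We first show that a large margin forces play close to $x^*$.

**Lemma 1.** *For every $y\in\mathcal Y$ and every player $i$,*
$$
\|Q_i(y_i)-x_i^*\|_1\le2\sum_{\alpha\ne\alpha_i^*}\phi_i\big(\theta_i'(1)-g(y)\big).
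$$
*In particular, $Q(y)\to x^*$ as $g(y)\to\infty$.*

*Proof.* Put $x=Q_i(y_i)$ and omit the player index. Let $\alpha\ne\alpha^*$ have $x_\alpha>0$. Moving mass $s\in(0,x_\alpha)$ from $\alpha$ to $\alpha^*$ cannot increase the objective in (2), so
$$
s\,g(y)\le[\theta(x_{\alpha^*}+s)-\theta(x_{\alpha^*})]-[\theta(x_\alpha)-\theta(x_\alpha-s)]\le s\,\theta'(1)-s\,\theta'(x_\alpha-s).
$$
Divide by $s$ and let $s\to0$ to get $\theta'(x_\alpha)\le\theta'(1)-g(y)$. By (3), $x_\alpha\le\phi(\theta'(1)-g(y))$, and this also holds when $x_\alpha=0$. Finally, $\|x-x^*\|_1=2\sum_{\alpha\ne\alpha^*}x_\alpha$. ∎

**Step 2.** Next we reduce the assumptions on the noise to second moments.

**Lemma 2.** *(A2) and (A3) imply (V).*

*Proof.* The first part of (V) is Jensen's inequality. For the second, put $w_n=\gamma_n\sigma_n^2/\tau_n^\beta$. Keeping only the term $k=n$ in $\delta_n$ gives $(\gamma_n/\tau_n)w_n^{q/2}\le\delta_n$. Since $w_n\le1+w_n^{q/2}$,
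$$
\frac{\gamma_n^2\sigma_n^2}{\tau_n^2}=\gamma_n\tau_n^{\beta-2}w_n\le\gamma_n\tau_n^{\beta-2}+\tau_n^{\beta-1}\delta_n.
$$
Both terms are summable, because $\sum_{n\ge2}\gamma_n\tau_n^{\beta-2}\le\int_{\gamma_1}^\infty t^{\beta-2}\,dt<\infty$ and $\tau_n^{\beta-1}\le\gamma_1^{\beta-1}$. ∎

**Step 3.** We now apply Blackwell's recursion to the averaged scores.

*Proof of Theorem 1.* Set $\eta=(\Delta-c)/5$, and let $D(y)$ be the distance from $y$ to the closed convex set
$$
\mathcal C=\{y\in\mathcal Y:g(y)\ge c+2\eta\}.
$$
By Lemma 1, $g(v(Q(y)))\to\Delta=c+5\eta$ as $g(y)\to\infty$. Since $g$ is $2$-Lipschitz, every sufficiently large $L\ge1$ satisfies
$$
g(y)>cL\quad\Longrightarrow\quad\mathcal C\text{ contains the closed ball of radius }\eta\text{ about }v(Q(y)). \tag{7}
$$

Put $\bar Y_n=Y_n/(L+\tau_{n-1})$ and $\lambda_n=\gamma_n/(L+\tau_n)$. Then (FTGL) becomes
$$
\bar Y_{n+1}=m_n+\lambda_nU_n,\qquad m_n:=(1-\lambda_n)\bar Y_n+\lambda_n\big(v(X_n)+b_n\big).
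$$
Let $D_n=D(\bar Y_n)$ and $T=\inf\{n:D_n\ge\eta\}$. We have $D_1=0$ because $Y_1\in\mathcal W_{\rm init}$. For $n<T$, the Lipschitz bound gives $g(\bar Y_n)>c$, that is,
$$
g(Y_n)>c(L+\tau_{n-1}). \tag{8}
$$
On $\{T=\infty\}$, Lemma 1 and (8) give (5), and hence $X_n\to x^*$. If $\gamma_n\le K(1+\tau_{n-1})$, then $\tau_n\le(1+K)(L+\tau_{n-1})$, which gives (6). It remains to show that $\mathbb P(T<\infty)\le\delta$.

On the $\mathcal F_n$-measurable event $\{n<T\}$, (7) and (8) give
$$
D(v(X_n)+b_n)\le\rho_n:=[B_n-\eta]_+.
$$
The distance to a convex set is a convex function, so $D(m_n)\le D_n+\lambda_n\rho_n$. Let $p_n$ be the point of $\mathcal C$ nearest to $m_n$. Then $D_{n+1}\le\|m_n-p_n+\lambda_nU_n\|$. When we expand the square, the cross term has conditional mean zero, because $m_n-p_n$ is $\mathcal F_n$-measurable. Thus, on $\{n<T\}$,
$$
\mathbb E[D_{n+1}^2\mid\mathcal F_n]\le(D_n+\lambda_n\rho_n)^2+\lambda_n^2\sigma_n^2\le D_n^2+e_n(L), \tag{9}
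$$
where
$$
e_n(L)=\frac{2\eta\gamma_n\rho_n}{L+\tau_n}+\frac{\gamma_n^2(\rho_n^2+\sigma_n^2)}{(L+\tau_n)^2}.
$$
Summing (9) up to the stopping time gives, for every $n$,
$$
\eta^2\,\mathbb P(T\le n)\le\mathbb E[D_{T\wedge n}^2]=\sum_{k<n}\mathbb E\big[\mathbf 1_{\{k<T\}}(D_{k+1}^2-D_k^2)\big]\le\sum_{k=1}^\infty e_k(L). \tag{10}
$$

By (A1), only finitely many $\rho_k$ are nonzero, so Lemma 2 gives $\sum_ke_k(0)<\infty$. Each $e_k(L)$ decreases to $0$ as $L\to\infty$. By dominated convergence, the right side of (10) is at most $\eta^2\delta$ for all large $L$, and it does not depend on $Y_1$. Letting $n\to\infty$ gives $\mathbb P(T<\infty)\le\delta$. ∎

## 5 Concluding remarks

The parameter $L$ acts as a fictitious period of past play in which the equilibrium actions were ahead. A long period makes each new observation count for little in the average, so the total variance entering (10) is small even when the learning rate is constant. This also explains why the type of feedback does not affect the speed of convergence. Bias and noise determine how large $L$ must be, while the slope $c$ can be any number below the payoff gap $\Delta$.

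## A Two points about the statement

This appendix justifies Remark 4.1 and is not used in the proof of Theorem 1. Both examples have one player, two actions with payoffs $1$ and $0$, and the entropic kernel. In this game,
$$
\|X_n-x^*\|_1=\frac{2}{1+e^{g(Y_n)}}.
$$

**The index in (6).** With exact feedback, (A1)–(A3) hold for every learning rate, and $g(Y_n)=g(Y_1)+\tau_{n-1}$. Hence $\|X_n-x^*\|_1\ge\exp(-|g(Y_1)|-\tau_{n-1})$. If (6) holds with any constants $d$ and $c'>0$, it follows that $c'\tau_n\le\tau_{n-1}+O(1)$, and so $\gamma_n=O(1+\tau_{n-1})$. The growth condition attached to (6) is therefore necessary. For learning rates such as $\gamma_n=n!$, (6) fails while (5) remains true.

**Conditioning on convergence.** Take $\gamma_n=1$ and independent standard Gaussian noise. Then $X_n\to x^*$ almost surely. However, $g(Y_n)$ is a nondegenerate Gaussian for $n\ge2$, so any deterministic bound on $\|X_n-x^*\|_1$ smaller than $2$ fails with positive probability. Deterministic constants thus cannot work on the entire convergence event.

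In the general setting of Theorem 1, the bounds do hold almost surely on that event if $d_i$ may be random. To see this, recall the martingale strong law [8, Theorem 2.18]: if $\xi_n$ are martingale differences, $0<\tau_n\uparrow\infty$ is deterministic and $\sum_n\mathbb E[\xi_n^2]/\tau_n^2<\infty$, then $\tau_n^{-1}\sum_{k\le n}\xi_k\to0$ almost surely.

By (V), this applies to each coordinate of $\gamma_nU_n$. On $\{X_n\to x^*\}$ we also have $v(X_n)+b_n\to v(x^*)$, so almost surely on this event $Y_{n+1}/\tau_n\to v(x^*)$ and $g(Y_{n+1})/\tau_n\to\Delta>c$. Consequently $g(Y_n)\ge c(L+\tau_{n-1})-R$ for all $n$, with a finite random $R$. Lemma 1 gives (5) with $d_i=\theta_i'(1)+R$, and (6) follows as before.

## B Proofs of the corollaries

*Proof of Corollary 1.* The right side of (5) vanishes once $c(L+\tau_{n-1})\ge\theta_i'(1)-\theta_i'(0^+)$. ∎

*Proof of Corollary 2.* A nonincreasing learning rate satisfies $\gamma_n/\tau_n\le1/n$. The terms of the series in (V) are then $O(n^{r-2})$, and Remark 4.2 applies. ∎

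*Proof of Corollary 3.* In this model, the players independently draw actions $\alpha_{i,n}$ from $\hat X_{i,n}=(1-\varepsilon_n)X_{i,n}+\varepsilon_n/|\mathcal A_i|$, where $\varepsilon_n\in(0,1]$, and use the signal
$$
V_{i\alpha,n}=\frac{\mathbf 1\{\alpha_{i,n}=\alpha\}}{\hat X_{i\alpha,n}}\,u_i(\alpha_n).
$$
We have $\mathbb E[V_n\mid\mathcal F_n]=v(\hat X_n)$, so (A1) holds with $B_n=O(\varepsilon_n)$. Also, as noted in [5],
$$
\mathbb E[\|U_n\|^2\mid\mathcal F_n]\le\mathbb E[\|V_n\|^2\mid\mathcal F_n]\le\sum_i\sum_{\alpha\in\mathcal A_i}\frac{\max|u_i|^2}{\hat X_{i\alpha,n}}=O(1/\varepsilon_n)=O(n^r).
$$
Corollary 2 now applies. ∎
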